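# Looking Further Ahead in the Stochastic Fixed Charge Transportation Problem: Worst-Case Analysis of Horizon Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the rolling horizon approach to the stochastic multi-stage fixed charge transportation problem becomes cheaper when its window is lengthened. The demand is revealed after the first period, each subproblem ships the whole residual demand within its window, and ties are resolved by postponing. We prove that a longer window never raises the expected cost if the fixed costs are zero, or if all trucks have the same capacity and the demand is a whole number of truckloads. Now let the capacities be equal and let a deterministic demand leave one partial load. If the prices are independent and revealed after each decision, the increase is below the cost of two truckloads at the highest rate, and our bound is tight for demands above two truckloads. If the prices are quoted before each decision, the increase can be linear in the demand. With two distinct capacities that divide the demand, the cost per unit can approximate any prescribed pattern of rates over any finite range of sufficiently long windows, even with arbitrarily small fixed costs. Finally, rounding the linear relaxation of each subproblem limits the increase to three of the largest truckloads at the highest rate, in every instance.

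**Keywords:** Logistics, Fixed charge transportation problem, Multi-stage stochastic programming, Rolling horizon, Worst-case analysis.

## 1. Introduction

In the *stochastic multi-stage fixed charge transportation problem* of Bertazzi and Maggioni [5], a load must be shipped by a deadline, and one truck is on offer in each period. The problem is NP-hard, and its scenario tree grows quickly. The *rolling horizon approach* therefore plans the residual load over a window of $W$ periods, carries out the first decision, and moves the window forward. In [5] this approach is compared with the optimal policy in the worst case. The experiments reported there favor longer windows, and managers are advised accordingly.

We examine this advice by comparing the approach with itself. Let $z_W$ be its expected cost. We call an inequality $z_{W'}>z_W$ with $W'>W$ an *anomaly*, after the phenomena known in paging [3] and scheduling [11]. When can an anomaly occur, and how large can it be?

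That anomalies exist is known in other models. They have been observed in rolling lot-sizing schedules (see [2], [7], and [6], [16] for the related fact that heuristics can beat exact subproblem solutions). They also occur in predictive control [8], and counterintuitive behavior is reported for relax-and-fix heuristics [1]. Error bounds for rolling horizons, such as [12], [10] and [15], compare with the optimum, so they do not order two windows. For convex production planning, the optimal *decisions* are monotone in the horizon [9]. We use a property of this kind to order the *costs* of rolling policies. We know of no earlier classification of anomalies, or tight bound on them, for the problem of [5].

Let the cost per unit of a full truck always lie in $[m,M]$. Our contributions are:

- to prove that there is no anomaly with zero fixed costs, or with equal capacities and full truckloads, even for correlated prices (Theorem 1);
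- to determine the largest anomaly, $K(M-m)+(K-\ell)M$, for equal capacities $K$, a deterministic demand $kK+\ell$ with $k\ge2$ and $0<\ell<K$, and independent prices revealed after each decision (Theorem 2);
- to show that the same partial load can cause an anomaly linear in the demand if prices are quoted before each decision (Theorem 3);
- to show that, with two capacities dividing the demand $L$, the values $z_W/L$ can approximate any finite sequence in $[m,M]$, for $W$ above an explicit threshold (Theorem 4);
- to give a rounded rolling horizon approach whose anomaly is bounded independently of the demand, the deadline and the windows (Theorem 5).

Sections 2 and 3 describe the problem and the approach. Section 4 treats the monotone cases, and Section 5 contains the worst-case analysis. Section 6 studies the rounded approach, Section 7 gives a numerical example, and Section 8 concludes.

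## 2. Problem Description

A demand of $L$ units must be shipped in periods $0,\dots,H-1$, where $H\ge2$. The truck of period $t$ has capacity $K_t$, fixed cost $Q_t\ge0$ and random unit price $P_t\ge0$. Each unit costs $h\ge0$ for every period it waits. Demands, capacities and shipments are integers, and $\Delta=\max_tK_t$.

There are finitely many scenarios, each of positive probability. Let $\mathcal F_t$ be the information available when the shipment $y_t$ is chosen, with $\mathcal F_0$ trivial. As in [5], the demand $L\in[L_{\min},L_{\max}]$ is known from period 1 on. Put
$$
p_t=\mathbb E(P_t\mid\mathcal F_t)+ht,\qquad f_t(0)=0,\qquad f_t(y)=Q_t+p_ty\quad(0<y\le K_t).
$$
The expected cost of a policy is $\mathbb E\sum_tf_t(y_t)$. The *rate* of period $t$ is $\rho_t=f_t(K_t)/K_t$. We assume $m\le\rho_t\le M$, where $0<m<M$.

Two information structures are of particular interest.

- *Hidden prices.* The $P_t$ are independent of each other and of $L$, and each is revealed at the end of its period. This is the setting described in [5]. Here every $p_t$ is deterministic.
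- *Quoted prices.* The price $P_t$ is known when $y_t$ is chosen.

Results that mention neither hold for any information structure and any dependence among the prices.

## 3. A Dynamic Programming Formulation

For an artificial deadline $e\le H$ and a residual demand $r\ge0$, define $U_e^e(r)=Br$ and, for $t<e$,
$$
V_t^e(r)=\mathbb E\big(U_{t+1}^e(r)\mid\mathcal F_t\big),\qquad
U_t^e(r)=\min_{0\le y\le\min\{K_t,r\}}\big\{f_t(y)+V_t^e(r-y)\big\}. \tag{1}
$$
The penalty $B$ is so large that an optimal plan ships everything before $e$ whenever this is possible.

Let $e_t=\min\{t+W,H\}$, and let $r_t$ be the residual demand at the start of period $t$. The rolling horizon policy with window $W$ acts as follows.

- In period 0 it ships the smallest minimizer of $f_0(y)+\mathbb E\,U_1^W(L-y)$ over $0\le y\le\min\{K_0,L_{\min}\}$.
- In period $t\ge1$ it ships the smallest minimizer in (1), with $e=e_t$ and $r=r_t$.

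Thus the policy uses the demand once it is revealed. In the analysis of stochastic demand in [5], the first decision of every subproblem is instead common to all demand scenarios. This difference disappears when the demand is deterministic, as it is in all our worst-case instances.

We consider only windows $W\le H$ for which the first subproblem is feasible, and denote its optimal value by $z_W^0$. The tail of each plan is feasible for the next subproblem, which gives the standard inequality $z_W\le z_W^0$ (see [4]). For deterministic demand, filling the trucks in order then shows that
$$
mL\le z_W\le M(L+\Delta). \tag{2}
$$

Our worst-case instances do not depend on the rule for ties. Add $\epsilon^{t+1}$ to $P_t$, with $\epsilon$ small. The smallest optimal shipment of each subproblem becomes its unique optimal shipment, while costs and rates change by $O(\epsilon)$.

For equal capacities we need a version of the classical structure of Florian and Klein [13].

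**Lemma 1.** *Let $K_t=K$ for all $t$, and consider a subproblem with known residual $jK+\ell$, where $0\le\ell<K$. Its optimal value and its smallest optimal first shipment do not change if plans are restricted to $j$ full loads and, when $\ell>0$, one partial load of size $\ell$.*

**Proof** We show by backward induction that $U_t^e$ is concave on each block $\{jK,\dots,(j+1)K\}$. This is true for $t=e$, and it passes from $U_{t+1}^e$ to $V_t^e$.

For $0\le\ell\le K$, the function $y\mapsto f_t(y)+V_t^e(jK+\ell-y)$ is concave on $\{0,\dots,\ell\}$ and, if $j\ge1$, on $\{\ell,\dots,K\}$. Its smallest minimizer is therefore $0$, $\ell$ or $K$. Hence $U_t^e(jK+\ell)$ is the minimum of
$$
V_t^e(jK+\ell),\qquad f_t(\ell)+V_t^e(jK),\qquad f_t(K)+V_t^e((j-1)K+\ell),
$$
the last term being absent if $j=0$. Each term is concave in $\ell$, which completes the induction. Following the smallest minimizers gives a plan of the stated form. □

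## 4. Monotone Cases

Our upper bounds all rest on one comparison. Informally, a policy that follows a reservation price which falls on average loses little against a competitor that is never far behind it.

**Lemma 2.** *Let $(n_t)$ and $(n'_t)$, $t=s,\dots,H$, be non-increasing and end at $0$, with $n_s,n'_s$ being $\mathcal F_s$-measurable. Let $u_t=n_t-n_{t+1}$, $u'_t=n'_t-n'_{t+1}$, $c_t$ and $a_t$ be $\mathcal F_t$-measurable, with $a_t\ge\underline a$ for a constant $\underline a$. Let $(\mu_t)$ be a supermartingale and let $D\ge0$. Suppose that, for all $t$,*

*(i) $c_t-\mu_tu'_t\le(a_t-\mu_t)v$ for all $v\in[0,u_t]$;*

*(ii) $n_t\le n'_t+D$.*

*Then*
$$
\mathbb E\Big(\sum_{t=s}^{H-1}(c_t-a_tu_t)\,\Big|\,\mathcal F_s\Big)\le\mu_s(n'_s-n_s)+(\mu_s-\underline a)\min\{D,n_s\}.
$$

**Proof** Put $\tilde n_t=(n_t-D)^+$, $\tilde u_t=\tilde n_t-\tilde n_{t+1}\in[0,u_t]$ and $\delta_t=n'_t-\tilde n_t\ge0$. By (i),
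$$
\sum_{t=s}^{H-1}(c_t-a_t\tilde u_t)\le\sum_{t=s}^{H-1}\mu_t(\delta_t-\delta_{t+1})=\mu_s\delta_s+\sum_{t=s+1}^{H-1}(\mu_t-\mu_{t-1})\delta_t .
$$
For $t>s$, $\delta_t$ is $\mathcal F_{t-1}$-measurable, so the last sum has non-positive conditional expectation. It remains to use $\delta_s=n'_s-n_s+\min\{D,n_s\}$ and $\sum_t a_t(u_t-\tilde u_t)\ge\underline a\min\{D,n_s\}$. □

Write $\partial F(r)=F(r)-F(r-1)$ for $r\ge1$, and $\partial F(r)=0$ for $r\le0$.

**Lemma 3.** *Let $Q_t=0$ for all $t$.*

*(a) The rolling horizon shipment in period $0$ is non-increasing in $W$. In period $t\ge1$ it is $\bar y_t(r_t)=\min\{K_t,(r_t-S_t)^+\}$, where the threshold $S_t\ge0$ is non-decreasing in $W$.*

*(b) Consider a policy whose residual $r_1$ fits in the window of period 1. Suppose that for $t\ge1$ it ships $y_t\ge\bar y_t(r_t)$, with $y_t=0$ whenever $\bar y_t(r_t)=0$. Then $\mu_t=\partial U_t^{e_t}(r_t)$, $t\ge1$, is a supermartingale, $\mu_1\le M$, and*
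$$
(p_t-\mu_t)y_t\le(p_t-\mu_t)v\qquad(0\le v\le K_t). \tag{3}
$$

*(c) The rolling horizon policy costs no more than any feasible policy whose residual is never larger than its own.*

**Proof** (a) If $\partial V_t^e$ is non-decreasing, the minimization in (1) merges $K_t$ copies of $p_t$ into the sorted marginal costs of $V_t^e$. Thus
$$
\partial U_t^e(r)=\max\big\{\partial V_t^e(r-K_t),\ \min\{p_t,\partial V_t^e(r)\}\big\}. \tag{4}
$$
By backward induction, all marginal costs are non-decreasing in $r$. Equation (4) gives $\partial U_e^{e+1}\le\partial V_e^{e+1}=\partial U_e^e$. A second induction then shows that they are non-increasing in $e$.

The formula for $\bar y_t$ holds with $S_t=\max\{r\ge0:\partial V_t^{e_t}(r)\le p_t\}$, which is non-decreasing in $W$. In period 0 the policy ships the least $y$ with $\mathbb E\,\partial U_1^W(L-y)\le p_0$, or $\min\{K_0,L_{\min}\}$ if that is smaller. This is non-increasing in $W$.

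(b) If $y_t>0$, then $r_t>S_t$, and (4) gives $\mu_t\ge p_t$. If $y_t<K_t$, then $r_t-K_t<S_t$, and (4) gives $\mu_t\le p_t$. This proves (3).

Since $r_{t+1}\le\max\{r_t-K_t,\min\{r_t,S_t\}\}$, equation (4) also gives
$$
\mathbb E(\mu_{t+1}\mid\mathcal F_t)\le\partial V_t^{e_t}(r_{t+1})\le\mu_t .
$$
Finally, induction in (4) shows that $\partial U_t^e(r)\le M$ whenever $r\le K_t+\dots+K_{e-1}$.

(c) Mark the rolling horizon policy with a prime, so that $y'_0\le y_0$. Apply Lemma 2 to the two sequences of residuals, with $s=1$, $D=0$, $c_t=p_ty'_t$ and $a_t=p_t$. The primed cost minus the other cost is at most $(\mathbb E\mu_1-p_0)(y_0-y'_0)$. If $y'_0<y_0$, then $\mathbb E\mu_1\le\mathbb E\,\partial U_1^W(L-y'_0)\le p_0$ by the description of $y'_0$ in (a). □

**Theorem 1.** *The cost $z_W$ is non-increasing in $W$ in each of the following cases:*

*(a) all fixed costs are zero;*

*(b) all capacities equal $K$, and $L$ is a multiple of $K$ in every scenario;*

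*(c) $L$ is deterministic and $K_t\ge L$ for all $t$.*

**Proof** In case (a), we have $r_{t+1}=\max\{r_t-K_t,\min\{r_t,S_t\}\}$ for $t\ge1$, which is non-decreasing in $r_t$ and $S_t$. By Lemma 3(a), the shorter window never has the larger residual. Lemma 3(c), applied to the longer window, gives the result.

In case (b), the proof of Lemma 1 shows that the objective of period 0 is concave on $\{0,\dots,K\}$. So $y_0\in\{0,K\}$, and by Lemma 1 all later shipments are full loads. Measured in truckloads, this is case (a) with unit capacities and prices $f_t(K)$.

Case (c) is case (b) after every capacity is reduced to $L$. □

## 5. Worst-Case Analysis of the Anomaly

In Cases A) and B) all capacities equal $K$, and we use Lemma 1 throughout. Given the size $\ell$ of the partial load, we describe an offer by $(a_t,b_t)=(f_t(K),f_t(\ell))$. A pair corresponds to some $Q_t,p_t\ge0$ exactly when $(\ell/K)a_t\le b_t\le a_t$. All worst-case instances have $h=0$.

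### Case A) Equal capacities and hidden prices

**Theorem 2.** *In Case A), let $W<W'$. If $L=kK+\ell$ is deterministic and $0<\ell<K$, then*
$$
z_{W'}-z_W\le K(M-m)+(K-\ell)M .
$$
*For every $k\ge2$ this bound is tight, already for $W'=W+1$. If $L$ is random, then $z_{W'}-z_W\le4KM$.*

**Proof** Let $s=0$ for deterministic demand and $s=1$ otherwise, and condition on $L$. From period $s$ on, each subproblem assigns the remaining loads to distinct periods at deterministic costs. We call the two policies *short* and *long*, and mark the long one with a prime. Let $n_t=\lceil r_t/K\rceil$ and $n'_t=\lceil r'_t/K\rceil$.

We use a standard exchange property of assignments (compare [14]).

> (E) Let $t\in\mathcal A\subseteq\mathcal A'$. If some optimal assignment of the loads to $\mathcal A$ avoids $t$, then so does some optimal assignment to $\mathcal A'$.

To see this, let $\pi$ be the first assignment, and let $\pi'$ be optimal for $\mathcal A'$ and use $t$. The alternating path that starts at $t$ ends at a period used only by $\pi$, and all its periods lie in $\mathcal A$. Exchanging along it gives an assignment to $\mathcal A$ and an assignment to $\mathcal A'$ that avoids $t$. The sum of the two costs is unchanged, so both are optimal.

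*A reservation price.* Suppose that the long policy skips period $t\ge s$. We claim that each of its later plans would remain optimal if period $t$ were still available. This is true of the plan made at $t$. It is preserved when a decision is carried out, because the tail of an optimal plan is optimal. By (E), it is preserved when a new period enters the window. Consequently, no later payment exceeds $a_t$.

Let $\mu_t$ be the minimum of $KM$ and of the values $a_i$ over the periods $i\in[s,t]$ skipped by the long policy. This sequence is non-increasing. If the long policy ships at $t$, its payment $c_t$ is at most $\min\{\mu_t,a_t\}$. If it skips, then $c_t=0$ and $\mu_t\le a_t$. Thus condition (i) of Lemma 2 holds.

*The lag of the short policy.* Suppose that the long policy ships a full load at $t$. Then at most $n'_t-1$ later periods of its window have $a_i\le a_t$, since otherwise the load could be postponed to an unused one. If the short policy skips $t$, its plan puts all its full loads in such periods. Hence it cannot skip if it holds at least $n'_t$ full loads, and in particular if $n_t>n'_t$. It follows that $n_t-n'_t$ can increase from a positive value only in the period in which the long policy ships its partial load.

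*Deterministic demand.* Suppose that $n_t=n'_t$, and that the long policy still holds its partial load and ships a full one. If the short policy holds only full loads, it ships by the preceding paragraph. Otherwise the two policies hold the same loads, and it ships by (E). So $n_t\le n'_t$ until the long policy ships its partial load, and $n_t\le n'_t+1$ throughout.

Lemma 2 with $D=1$ and $\underline a=Km$ gives
$$
z_{W'}\le\sum_ta_tu_t+K(M-m).
$$
The sum exceeds $z_W$ by $(K-\ell)p_i\le(K-\ell)M$, where $i$ is the period of the short policy's partial load.

*Random demand.* Here $|n_1-n'_1|\le1$, so we may take $D=2$. The bound of Lemma 2 is at most $2KM+KM\,\mathbf 1[n'_1>n_1]$. The partial load of the short policy adds at most $KM$, and period 0 adds at most $KM\,\mathbf 1[y'_0>y_0]$. The two indicators cannot both equal 1, so the total is at most $4KM$.

*Tightness.* Let $\tau=k-2$, $W=k+3$, $H=\tau+2W+4$, $A=KM$ and $\lambda=\ell/K$. For small $\epsilon>0$, take the following deterministic offers.

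| Period | $(a_t,b_t)$ |
|---|---|
| $0,\dots,\tau$ and $H-1$ | $(Km,\ Km)$ |
| $\tau+1,\ \tau+W,\ \tau+W+4$ | $(A-\epsilon,\ A-\epsilon)$ |
| $\tau+3$ | $(A,\ A-\epsilon)$ |
| $\tau+W+2$ | $(A-2\epsilon,\ \lambda(A-2\epsilon))$ |
| all others | $(A,\ A)$ |

As long as period $\tau+W$ is outside the window, the unique optimal plan puts the partial load at $\tau+3$ and the full loads in the periods up to $\tau+1$. So both policies ship full loads before $\tau$, and window $W$ also ships one at $\tau$.

At $\tau$, window $W+1$ can equally well ship the partial load and put its two full loads at $\tau+1$ and $\tau+W$. It chooses this smaller shipment. It then ships full loads at $\tau+1$, where it does not yet see $\tau+W+2$, and at $\tau+W+2$, where it does not yet see $H-1$. Thus
$$
z_{W+1}=(k-1)Km+2A-3\epsilon .
$$

After $\tau$, window $W$ holds one partial and one full load. It has an optimal plan that assigns them to $(\tau+3,\tau+W)$ in periods $\tau+1$ and $\tau+2$. From period $\tau+3$ the optimal pair is $(\tau+W+2,\tau+W)$, and from period $\tau+W$ it is $(\tau+W+2,\tau+W+4)$. It therefore ships nothing until it ships the partial load at $\tau+W+2$. At $\tau+W+4$ it sees $H-1$ and waits. Thus
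$$
z_W=(k-1)Km+\lambda(A-2\epsilon)+Km .
$$
As $\epsilon\to0$, the difference tends to $2KM-\ell M-Km$, which is the stated bound. □

### Case B) Equal capacities and quoted prices

With quoted prices, the partial load can exploit a random offer only if a full load does not need that truck. A longer window may pay to free the truck for an option that it never exercises. The same partial load can induce this payment again and again.

**Theorem 3.** *For all $K\ge2$ and $0<m<M$ there is $\gamma>0$ with the following property. For every deterministic demand $L>3K$ that is not a multiple of $K$, there are an instance of Case B), with independent prices taking at most two values each, and a window $W$ such that*
$$
z_{W+1}-z_W=\gamma\left\lfloor\frac{L}{3K}\right\rfloor .
$$

By (2), the linear order in $L$ is the largest possible.

**Proof** Write $L=kK+\ell$ with $0<\ell<K$, and put
$$
N=k+1,\quad W=3N+3,\quad q=\lfloor k/3\rfloor,\quad c=\frac{3K}{K-\ell},\quad G=100K .
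$$
We specify each offer by a pair $(\alpha,\beta)$, where
$$
a_t=\tfrac12K(M+m)+\gamma\alpha,\qquad b_t=\tfrac14(K+\ell)(M+m)+\gamma\beta .
$$
All entries will have absolute value at most $G$. For a small $\gamma$ depending only on $K,m,M$, all fixed costs and prices are positive and all rates lie in $[m,M]$. The constant terms are the same for all plans of a subproblem, so we measure costs by $\alpha$ and $\beta$.

There are two kinds of random offer, each with two equally likely outcomes:
$$
X:\ (0,-3)\ \text{ or }\ (-2c,\,3-2c),\qquad\qquad Y:\ (5K,\,5\ell-4)\ \text{ or }\ (-5K,\,-5\ell-4).
$$
In each, the change in $\beta$ is $\ell/K$ times the change in $\alpha$, so only the unit price is random. The mean of $X$ is $(-c,-c)$, and the mean of $Y$ is $(0,-4)$.

The horizon consists of $q$ cycles of $4N+6$ periods, followed by a final block of $N$ offers $(0,0)$. Cycle $i$ has the parameter $n=k+2-3i\ge2$ and the following offers.

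| Position in the cycle | Offer |
|---|---|
| $0,\dots,N-1$ (first block) | $(0,G)$ |
| $N$ | $(1,G)$ |
| $N+1$ | $(G,0)$ |
| $N+2$ | $X$ |
| $2N+3,\dots,2N+2+n$ (second block) | $(0,G)$ |
| $4N+3$ | $(G,0)$ |
| $4N+4$ | $Y$ |
| all others | $(G,G)$ |

A window of length $W$ or $W+1$ contains at most one $X$ and one $Y$. A plan that ever pays $G$ thus costs at least $G/4-11K=14K$, whereas a plan that never does costs at most $1+5K$. A plan of the second kind exists in period 0, and tails of plans remain feasible. So neither policy ever plans to pay $G$.

We show by induction that both policies enter each cycle with the partial load and at least $n+1$ full loads. This is true for the first cycle.

1. *First block.* Both windows contain the second block and end before $4N+3$. They contain no period after $X$ for the partial load, so a plan ships it at $X$ in both outcomes or in neither. Every plan therefore costs at least $-c$, and at least $1-c$ if it uses position $N$. The value $-c$ is attained as long as the full loads fit in the rest of the first block, $X$ and the second block. Both policies postpone as long as this is so. They leave the block with exactly $n+1$ full loads, having paid 0.

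2. *Position $N$.* Window $W$ still ends before $4N+3$, so it skips. Window $W+1$ reaches $4N+3$. If it skips, its full loads must occupy $X$ and the second block, at cost $-c$. If it ships a full load, it can later use $X$ for the load with the smaller entry, at total cost
$$
1+\tfrac12(-3-2c)=-c-\tfrac12 .
$$
So it ships, and pays 1.

3. *Position $N+1$.* Both windows reach $4N+3$, to which the partial load can be postponed at no cost. Both skip.

4. *Offer $X$.* Both windows contain $Y$ and end within the cycle. The cost of continuing is $-4$ with the partial load and at most $n$ full loads. It is $0$ with the partial load and $n+1$ full loads, and also $0$ without the partial load. Hence shipping a full load has value $\alpha-4$, shipping the partial load has value $\beta$, and skipping has value at least $-4$. In the second outcome both policies ship a full load. In the first, each skips or ships a full load at cost 0. They pay the same amount and keep the partial load.

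5. *Second block and position $4N+3$.* Both windows now contain the next first block, or the final block. That block has $N$ periods, during which no information arrives, so a full load can be postponed to one that the plan leaves unused. At $4N+3$, the partial load can likewise be postponed to position $N+1$ of the next cycle, or to the final block. Both policies skip throughout.

6. *Offer $Y$.* Each policy holds at least $n-1\ge1$ full loads. If another cycle follows, both windows contain its offer $X$ and end before its position $4N+3$. The cost of continuing is then $-c$ after each of the three possible decisions. The lower bound is that of step 1, and it is attained by reserving $X$ for one load. After the last cycle, the cost of continuing is 0. The decision is therefore given by the least of $0$, $\alpha$ and $\beta$. Since $1\le\ell<K$, both policies skip in the first outcome and ship a full load in the second.

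Both policies end the cycle with the partial load and at least $n-2$ full loads. The next parameter is $n-3$, so the induction is complete. Nothing is paid in the final block. In every scenario the payments differ only in step 2, so $z_{W+1}-z_W=\gamma q$. □

### Case C) Two capacities

With two truck sizes, even deterministic prices impose no order on the costs. The construction works for any positive share $\varphi$ of fixed cost in the cost of a full truck. It thus covers tariffs with a constant ratio of variable to fixed cost, as used in the experiments of [5].

**Theorem 4.** *Let $\kappa<K$ be two capacities, $L$ a common multiple of them, and $\varphi\in(0,1]$. Let $W_1\ge W_0=L/K+K+2$. For any targets $\zeta_{W_0},\dots,\zeta_{W_1}\in[m,M]$ and any $\eta>0$, there is a deterministic instance with demand $L$, capacities in $\{\kappa,K\}$ and $Q_t=\varphi f_t(K_t)$ such that*
$$
\left|\frac{z_W}{L}-\zeta_W\right|\le\eta\qquad(W_0\le W\le W_1).
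$$

In particular, $z_{W+1}/z_W$ can be arbitrarily close to $M/m$. By (2), this is the worst possible ratio as $L\to\infty$.

**Proof** By approximation, we may assume that all targets exceed $m$. An offer is determined by its size and its rate, since $f_t(y)=\rho_ty+\varphi\rho_t(K_t-y)$ for $y>0$. Let $\Lambda=\operatorname{lcm}(\kappa,K)$ and $\nu=\Lambda/\kappa$, so that $2\le\nu\le K$.

A *segment* with parameters $(w,x)$ has three consecutive parts:

- $W_1$ large offers at rate $x+\epsilon$;
- positions $0,\dots,w$, where position $0$ and positions $w-\nu+1,\dots,w$ are small offers at rate $x$, and the others are large offers at rate $x+\epsilon$;
- $W_1$ large offers at rate $x$.

Take $L/\Lambda$ segments for each $w\in[W_0,W_1]$, and concatenate all of them in non-increasing order of $\zeta_w$. The $i$-th segment overall has $x=\zeta_w-i\epsilon$. Choose $\epsilon$ so small that $\epsilon L<\varphi m$, all rates are at least $m$, and $i\epsilon\le\eta$ for every segment. The rates of the large offers are non-increasing in time.

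Fix $W\in[W_0,W_1]$. We follow the policy up to the last small offer, so that no window is truncated.

*Large offers are skipped.* A window contains at most $\nu+1$ small offers, and hence at least $L/K$ large offers after its first period. Some optimal plan has at most one partly filled truck, since units can be shifted between two such trucks toward the lower unit price. That plan uses at most $L/K$ large trucks. If it uses the current one, a later large truck is unused and no more expensive. So skipping is optimal.

*A segment affects only the window $W=w$.* Suppose that the policy enters a segment with a positive residual that is a multiple of $\Lambda$. At positions $0,\dots,w$ the window lies within the segment. For residual $r$, a plan of full trucks costs at most $(x+\epsilon)r$, and any other plan costs at least $xr+\varphi m$. A plan of full trucks exists at position 0, and its tail remains feasible. So all optimal plans at these positions use only full trucks. At position 0, divisibility forces them to use either $0$ or $\nu$ small offers, because $\nu+1<2\nu$.

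- If $W<w$, fewer than $\nu$ small offers are visible, so position 0 is skipped.
- If $W>w$, all $\nu+1$ small offers are visible. One of them is unused, so position 0 is again skipped.
- If $W=w$, exactly $\nu$ small offers are visible, and every visible large offer is more expensive per unit. So position 0 is used.

In the first two cases, the window at each later small offer contains $L/K$ large offers at the lowest rate $x$. The policy therefore ships nothing in the segment. In the third case, the plan made at position $w$ leaves a multiple of $K$ for the later, large offers. The number of small trucks used in the segment is thus a positive multiple of $\nu$, and so equals $\nu$. The policy ships $\Lambda$ units at rate $x$.

By induction, window $W$ ships the whole demand in its own $L/\Lambda$ segments, at rates within $\eta$ of $\zeta_W$. □

## 6. A Rounded Rolling Horizon Approach

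The linear relaxation of a subproblem replaces $f_t(y)$ by $\rho_ty$. Let $\bar z_W$ be the cost of the rolling horizon policy in this relaxed instance. By Theorem 1, it is non-increasing in $W$.

The *rounded policy* solves the relaxed subproblem at its own residual. If the smallest optimal first shipment is zero, it skips. Otherwise it ships $\min\{K_t,r_t\}$, or $\min\{K_0,L_{\min}\}$ in period 0. Let $g_W$ be its true expected cost.

With hidden prices, the rule for $t\ge1$ takes $O(W)$ time per period. The policy ships exactly when the later trucks in the window with rate at most $\rho_t$ cannot carry the residual.

**Theorem 5.** *Let $C=\Delta(M-m)+2\max_tQ_t\le3\Delta M$. In every instance, $\bar z_W\le g_W\le\bar z_W+C$. Consequently,*
$$
g_{W'}\le g_W+C\quad(W<W'),\qquad\qquad g_W\le z_W^0+C .
$$

**Proof** Let $\bar r_t$ and $\hat r_t$ be the residuals of the relaxed and rounded policies. We claim that $0\le\bar r_t-\hat r_t\le\Delta$. This holds for $t\le1$.

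The lower bound is preserved because the relaxed update is monotone in the residual and rounding only increases shipments. If the rounded policy skips, the gap does not grow. If it ships, then $S_t<\hat r_t$, and
$$
\bar r_{t+1}\le\max\{\bar r_t-K_t,\ S_t\}\le\hat r_t-K_t+\Delta\le\hat r_{t+1}+\Delta .
$$

Since $f_t(y)\ge\rho_ty$, Lemma 3(c) gives $\bar z_W\le g_W$.

The rounded policy satisfies the assumptions of Lemma 3(b) in the relaxed instance. Apply Lemma 2 with $n'=\hat r$, $n=\bar r$, $s=1$, $a_t=\rho_t$, $\underline a=m$ and $D=\Delta$. Put $d=\bar r_1-\hat r_1$ and $D'=\min\{\Delta,\bar r_1\}\ge d$. Including period 0, the relaxed cost of the rounded policy exceeds $\bar z_W$ by at most the expectation of
$$
\rho_0d+\mu_1(D'-d)-mD'\le\Delta(M-m).
$$
Only its shipment in period 0 and its last shipment can be partial. The true cost of each exceeds its relaxed cost by at most the fixed cost. Hence $g_W\le\bar z_W+C$.

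The consequences follow because $\bar z_W$ is non-increasing in $W$ and is at most the value of the first relaxed subproblem, which is at most $z_W^0$. □

## 7. A Numerical Example

The following instance can be checked by hand. It has $L=2$, zero unit prices and $h=0$.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $K_t$ | 1 | 2 | 2 | 1 | 2 | 2 | 2 | 2 |
| $Q_t$ | 9 | 22 | 21 | 9 | 20 | 19 | 17 | 2 |

| $W$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $z_W$ | 21 | 2 | 18 | 11 | 11 | 2 | 2 |
| $g_W$ | 18 | 18 | 11 | 11 | 11 | 2 | 2 |

Window 3 never sees the two small trucks together. It keeps postponing and reaches the bargain in period 7. Window 4 sees both, commits to them, and pays nine times as much. The rounded policy is monotone in this instance. The column $W=3$ shows that it does not dominate the exact policy.

## 8. Conclusions

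A longer window is guaranteed not to raise the expected cost when there are no fixed costs, or when identical trucks are always filled. With equal capacities, a single partial load causes a bounded anomaly under hidden prices, but can cause a linear one under quoted prices. With two capacities, the costs over a finite range of sufficiently long windows can follow essentially any pattern.

For a manager, a window that performed well is therefore no guarantee that a longer one will. If such a guarantee is needed, the rounded approach provides it up to three of the largest truckloads at the highest rate. We have not determined the best constants for random demand in Theorem 2, for the slope in Theorem 3, or for $C$ in Theorem 5.
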